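\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Order-Optimal Scheduling in a Line of Quantum Switches\\ with Two Qubits per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a line of $h$ identical links joined by quantum switches. In each slot a link generates entanglement with probability $\lambda$, and a stored entanglement is lost with probability $\mu$. Swaps succeed with a fixed probability $q<1$, and all outcomes are known to the scheduler without delay. With unlimited perfect memory, the throughput is given by a linear program (LP) and is of order $\lambda h^{-\alpha}$, where $\alpha=\log_2(1/q)$. With two qubits per node, the standard nested schedule falls short of this by a power of $h$. We show that this loss is avoidable. We give a polynomial-time algorithm that uses two qubits per node and achieves a fraction of the LP throughput that depends only on $q$, provided $\mu$ is at most a small constant times that throughput. The main difficulty is that a stored entanglement blocks the links at its ends. We overcome it by storing entanglements inside one another and choosing the swap locations adaptively. We also prove a converse for all policies: for every memory size and every $\mu\le\lambda$, the optimal throughput is $\lambda h^{-\alpha}\exp(-\Theta(h(\mu/\lambda)^{1/\alpha}))$ up to constant factors. For even $h$, the achievable fraction of the LP throughput tends to one, uniformly in $h$, as the buffers grow and $\mu$ becomes small relative to that throughput. Finally, under the same coherence condition, we stabilize a constant fraction of the capacity region of a switch whose users are at arbitrary hop distances.
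\end{abstract}

\section{Introduction}

A quantum network connects distant users by generating entanglement on short links and joining the pieces through entanglement swaps \cite{briegel,dlcz}. The pieces arrive at random times, so some must wait in memory for the others. Quantum memories are small and lose their contents, and it is natural to ask how much of the throughput of an ideal network survives these two limitations.

For a single switch, the capacity region under decoherence was characterized in \cite{bhambay} through a Markov decision process (MDP). Srikant \cite{srikant} replaced the MDP by an LP that ignores the memory limitations. He showed that a polynomial-time algorithm achieves a fraction of the LP throughput, called the coherence factor, which is determined by the buffer sizes and decoherence rates. In this paper we ask what happens to this fraction when switches are placed in series, as in a repeater chain. A connection over $h$ links needs about $\log_2h$ levels of swaps. If a constant factor is lost at each level, the fraction vanishes as a power of $h$.

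This is what happens under the standard schedule. Let $q<1$ be the success probability of a swap and let $\alpha=\log_2(1/q)$. Dai, Peng and Win \cite{dpw} showed that the throughput with unlimited perfect memory is the value of an LP, which is of order $\lambda h^{-\alpha}$. With two qubits per node, the usual schedule is nested doubling, which builds the two halves of the line, waits for both, and swaps. The waiting costs a factor of roughly $3/2$ per level \cite{jiang,sangouard}. Coopmans, Brand and Elkouss \cite[Proposition 3]{cbe} proved that the factor lies between $(3-2q)/(2-q)>1$ and $3/2$. For $q=1/2$, the delivery time of doubling therefore grows with an exponent between $1.41$ and $1.59$, while the LP has exponent $1$.

Better schedules have been found for short lines by solving an MDP \cite{svl,inesta}, but the state space grows exponentially with $h$. Another line of work reduces the waiting by adding memories \cite{collins}. The closest result is that of Dai and Towsley \cite{daitowsley}. They treat the allocation of memory among the nodes as a design choice, and obtain polynomially decaying rates with a constant number of memories per node on average. To our knowledge, it was not known whether any fixed bound on the memory of every node is compatible with the order of the LP throughput.

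We show that two qubits per node, the minimum with which a node can swap at all, are enough. Our contributions are as follows. All constants depend only on $q$.
\begin{itemize}
\item We give a polynomial-time scheduling algorithm that uses one qubit at each end of each link. When $\mu\le c\lambda h^{-\alpha}$, it delivers an end-to-end entanglement in expected time $O(h^\alpha/\lambda)$ (Theorem~\ref{thm:main}). No policy does better by more than a constant factor, even with unlimited perfect memory.
\item We combine this algorithm with the LP-based scheduler of \cite{srikant}, for a switch whose users are attached by lines of arbitrary lengths. If each line meets the above condition on $\mu$, a constant fraction of the unlimited-memory capacity region is stabilized (Theorem~\ref{thm:switch}).
\item We show that, with $B$ qubits at each end of each link and $h$ even, the fraction of the LP throughput $r$ that can be achieved is at least $1-CB^{-c}-C(\mu/r)^c$ (Theorem~\ref{thm:buffer}). This is a coherence factor for the whole line, with no loss per level.
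\item Finally, we determine the effect of decoherence on the best policy. For every $B\ge1$ and $\mu\le\lambda$, the optimal throughput lies between $c\lambda h^{-\alpha}e^{-Ch/\ell_*}$ and $C\lambda h^{-\alpha}e^{-ch/\ell_*}$, where $\ell_*=(\lambda/\mu)^{1/\alpha}$ (Theorem~\ref{thm:decoh}).
\end{itemize}

These results concern scaling. The constants are not optimized, and we do not claim an improvement over doubling on short lines. As in \cite{srikant}, decoherence is modeled as an observed loss, and fidelity and signaling delays are not modeled.

\section{System Model and Problem Formulation}

The line has nodes $0,\dots,h$ and links $1,\dots,h$, where link $i$ joins nodes $i-1$ and $i$. Each link has a buffer of $B$ qubits at each of its ends, so an interior node has $2B$ qubits. An \emph{entanglement} $(a,b)$, with $a<b$, is a Bell pair shared by nodes $a$ and $b$. It occupies one qubit in the buffer of link $a+1$ at node $a$, and one in the buffer of link $b$ at node $b$. Its length is $b-a$.

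Fix $q\in(0,1)$, $\lambda\in(0,1]$ and $\mu\in[0,1)$. The buffers are initially empty, and each slot consists of three phases.
\begin{enumerate}
\item \textit{Swaps:} The scheduler performs any sequence of swaps and discards. A swap at node $w$ consumes $(a,w)$ and $(w,b)$, and creates $(a,b)$ with probability $q$. An entanglement $(0,h)$ is delivered and leaves the system.
\item \textit{Decoherence:} Each stored entanglement is lost with probability $\mu$.
\item \textit{Arrivals:} The scheduler activates any links that have a free qubit in both of their buffers. An active link $i$ generates $(i-1,i)$ with probability $\lambda$.
\end{enumerate}
All random outcomes are independent and are observed at once. A policy may use the entire history. When $B=1$, a node performs at most one swap per slot.

An entanglement occupies no memory at the nodes strictly between its ends, so those nodes can start new work. Our algorithm relies on this. It is not available in the MDP of \cite{svl}, where such nodes stay idle.

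Let $D(t)$ be the number of deliveries in the first $t$ slots. We write $R(h,B,\mu)$ for the supremum of $\limsup_t\E D(t)/t$ over all policies, and $W(h,B,\mu)$ for the infimum of the expected time to the first delivery. Restarting after each delivery shows that $R\ge1/W$. Throughout, $c$ and $C$ are positive constants that depend only on $q$ and may change from line to line. Constants with subscripts are fixed.

\subsection{The LP Benchmark}

A \emph{swap tree} is an ordered binary tree whose leaves are the links of an interval. To execute an internal vertex, we obtain an entanglement from each child and swap them, repeating until the swap succeeds. An entanglement from a leaf of depth $d$ must survive $d$ swaps, so the number used per output is geometric with mean $q^{-d}$. Writing $d_{\mathcal T}(i)$ for the depth of link $i$ in tree $\mathcal T$, the LP of \cite{dpw} can be put in the form
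\[
\text{maximize}\quad\sum_{\mathcal T}x_{\mathcal T}\qquad\text{subject to}\quad\sum_{\mathcal T}x_{\mathcal T}\,q^{-d_{\mathcal T}(i)}\le\lambda\quad\forall i,\qquad x\ge0 .
\]

Let $G$ be the piecewise linear function that equals $x^{1+\alpha}$ at $0$ and at all integer powers of two. Define
\[
g(x)=G(x)/x,\qquad r(h)=\lambda/g(h).
\]
The function $G$ is convex and $G(2x)=(2/q)G(x)$. Hence
\begin{equation}\label{eq:swap}
qG(x+y)=2G\big(\tfrac{x+y}{2}\big)\le G(x)+G(y).
\end{equation}
The same two facts show that $g$ is nondecreasing and that, for $0\le y\le1$,
\begin{equation}\label{eq:g}
g(2x)=g(x)/q,\qquad x^\alpha\le g(x)\le x^\alpha/q,\qquad g((1+y)x)\le(1+2y/q)\,g(x).
\end{equation}

Let $h^+$ be the smallest even integer that is at least $h$. The value of the LP lies between $r(h^+)$ and $r(h)$, and so equals $r(h)$ for even $h$ \cite{dpw}. We include short proofs of the two parts of this result that we use.

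\begin{lemma}\label{lem:lp}
(a) For every $B$, $\mu$ and policy, $\E D(t)\le r(h)\,t$.

(b) There is a random swap tree on $h$ links in which the depth $d$ of each link satisfies $\E q^{-d}\le g(h^+)$ and $q^{-d}\le g(h^+)/q$.
\end{lemma}

\begin{proof}
(a) Add up $G(\text{length})$ over all stored and delivered entanglements. By \eqref{eq:swap}, a swap does not increase this sum in expectation. Losses and discards decrease it, and arrivals add at most $\lambda h$ per slot in expectation. Thus $G(h)\,\E D(t)\le\lambda ht$.

(b) Let $h=2^j(1+\theta)$ be even, with $0\le\theta<1$. Group the links into $h/2$ adjacent couples and join $h-2^j$ of the couples, chosen uniformly at random. Place a perfect binary tree over the resulting $2^j$ pieces. Each link has depth $j+1$ with probability $2\theta/(1+\theta)$ and depth $j$ otherwise, which gives $\E q^{-d}=g(h)$. For odd $h$, delete the last leaf from the tree for $h+1$.
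\end{proof}

Our objective is to achieve a fraction of $r(h)$ that does not decay with $h$.

\section{Proposed Algorithm and Its Achievable Throughput}

Doubling is slow because most links are idle while a finished half waits for the other half. We keep the links busy by making entanglements in batches, whose completion times are concentrated. A batch can be stored even when $B=1$: once $(a,b)$ has been made, the interval $[a+1,b-1]$ is empty and can be used to make $(a+1,b-1)$, and so on.

The difficulty is that the batches of two neighboring intervals recede from each other, so they cannot be swapped. A short entanglement can bridge the distance, but attaching it costs an extra swap, and hence a factor $q$ per level. We avoid this cost with a swap tree in which the bridges are ordinary leaves and carry a vanishing part of the total weight.

\subsection{Rounds}

A \emph{round of size $N$} on an interval $[a,b]$, with $b-a\ge2N-1$, is a schedule of deterministic duration. It starts with the buffers of the links in $[a,b]$ empty and uses no other buffers. It either fails, leaving these buffers empty, or succeeds, leaving exactly the entanglements
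\[
(a+i,\,b-i),\qquad i=0,\dots,N-1 .
\]
A \emph{delivery round of size $N$} is defined in the same way on $[0,h]$, except that on success it has delivered $N$ entanglements $(0,h)$. It places no restriction on $N$.

Set
\[
\kappa=\frac{\min(\alpha,1)}{4(1+\alpha)(10+4\alpha)},\qquad k(h)=\lfloor\kappa\log_2h\rfloor,\qquad Q(h)=q^{-k(h)},\qquad N(h)=\big\lceil Q(h)^{1/2}\big\rceil .
\]
These functions are nondecreasing, and $2N(h)-1\le h$. With $\gamma=\kappa\min(\alpha,1)/8$, each of $Q(h)^{-1/8}$, $(3/4)^{k(h)}$ and $h^{-\alpha/4}$ is at most $Ch^{-\gamma}$.

For $A\ge1$, we call a length $h$ \emph{$A$-efficient} if, for some $p\ge1/2$, there is a round of size $N(h)$ on $h$ links that succeeds with probability at least $p$ and lasts at most
\[
A\,p\,N(h)/r(h)
\]
slots. Such a round produces entanglements at rate at least $r(h)/A$.

On short intervals we use the \emph{plain schedule}, which executes a balanced swap tree depth first, activating one link at a time. On $\ell$ links it needs only $B=1$ and stores at most $\ell$ entanglements. Without decoherence, its expected duration is at most
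\begin{equation}\label{eq:plain}
\ell\,q^{-\lceil\log_2\ell\rceil}/\lambda\le\ell^{1+\alpha}/(q\lambda).
\end{equation}

\subsection{Building a Round from Shorter Rounds}\label{sec:construction}

Fix a large $h$ and a size $N\le Q(h)$, and write $k=k(h)$ and $Q=Q(h)$.

\paragraph{The tree.} We use a binary tree with two kinds of leaves, called \emph{gaps} and \emph{blocks}. Define
\[
F_0=\text{gap},\qquad F_{j+1}=\big((F_j,\ \text{block}),\ F_j\big),
\]
where parentheses list the left and right children of a vertex. Let $\mathcal T$ be the perfect binary tree of depth $k$ with every leaf replaced by a copy of $F_k$. It has $4^k$ gaps and fewer than $4^k$ blocks. Its first and last leaves are gaps, and no two blocks are adjacent. Every leaf has depth at most $3k$, and the depth $d_x$ of a block $x$ is at least $k+2$. The two copies of $F_j$ in $F_{j+1}$ have depths $2$ and $1$, so
\begin{equation}\label{eq:kraft}
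\sum_{x\text{ a block}}2^{-d_x}=1-\delta,\qquad\delta=(3/4)^k .
\end{equation}

\paragraph{The layout.} We assign consecutive intervals of links to the leaves, in order. Each gap receives $N$ links, and block $x$ receives
\[
\ell_x=\big\lfloor2^{-d_x}(h-4^kN)/(1-\delta)\big\rfloor
\]
links. Fewer than $4^k$ links are left over, and they are added to the first gap. A vertex at depth $j$ has a \emph{budget} $n_j$, where
\[
n_0=N,\qquad n_{j+1}=\big\lceil(n_j+n_j^{3/4})/q\big\rceil .
\]

\paragraph{Proposed Scheduling Algorithm.} The round has two stages.

In the \emph{stocking stage}, all blocks work in parallel. Each block runs a sequence of shorter rounds. The first uses the whole block. If the $j$th round has size $N_j$, the next uses the same interval shortened by $N_j$ links at each end, whether or not the $j$th succeeded. Let $p_j$ be the guaranteed success probability of the $j$th round. Block $x$ stops as soon as $\sum_jp_jN_j\ge(1+\epsilon)n_{d_x}$, where $\epsilon$ is chosen below. The entanglements that remain in a block when all blocks have stopped form its \emph{stock}. They are strictly nested.

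In the \emph{assembly stage}, we call \textsc{Build}$(\text{root},a+i,b-i)$ from Algorithm~\ref{alg:build} for $i=0,\dots,N-1$. In a delivery round, we call \textsc{Build}$(\text{root},0,h)$ $N$ times instead. The round fails if a stock runs out, a vertex is called more often than its budget allows, an entanglement decoheres during assembly, or assembly takes more than $T_2=\lceil h^{\alpha/2}/\lambda\rceil$ slots. The stage is padded to exactly $T_2$ slots, and everything except the outputs of a successful round is then discarded.

\begin{algorithm}
\caption{Assembly. The arguments $u,v$ are prescribed ends; a dot marks an end that the stock determines.}
\label{alg:build}
\begin{algorithmic}[1]
\Procedure{Build}{$x,u,v$}
\If{$x$ is a block} \Return the outermost unused entanglement in the stock of $x$ \EndIf
\If{$x$ is a gap} \Return an entanglement $(u,v)$ made by the plain schedule \EndIf
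\State Let $y$ and $z$ be the left and right children of $x$
\Repeat
\If{$z$ is a block}
\State \textsc{Build}$(z,\cdot,\cdot)$; let $w$ be the left end of the result; \textsc{Build}$(y,u,w)$
\ElsIf{the last leaf of $y$ is a block}
\State \textsc{Build}$(y,u,\cdot)$; let $w$ be the right end of the result; \textsc{Build}$(z,w,v)$
\Else
\State Let $w$ be the node between $y$ and $z$ in the layout; \textsc{Build}$(y,u,w)$; \textsc{Build}$(z,w,v)$
\EndIf
\State Swap the two results at $w$
\Until{the swap succeeds}
\State \Return the new entanglement
\EndProcedure
\end{algorithmic}
\end{algorithm}

The order of the calls matters. Wherever a block meets a gap, the block is used first, and the gap then stretches to meet it.

\subsection{Achievable Throughput}

We use the following form of the Chernoff bound. If $Y$ is a sum of independent variables with values in $[0,M]$ and $\E Y\ge m$, then
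\begin{equation}\label{eq:chernoff}
\Prob(Y\le m-y)\le\exp\big(-y^2/(2Mm)\big),\qquad0\le y\le m .
\end{equation}

\begin{lemma}[One Level of the Recursion]\label{lem:step}
There are constants $c_0,C_0$ with the following property. Let $A\ge1$ and $1\le N\le Q(h)$, and suppose that
\[
\eta:=N^{-1/4}+h^{-\gamma}+AN\mu/r(h)\le c_0 .
\]
Suppose also that every length in $[\sqrt h,\,2^{-k(h)}h]$ is $A$-efficient. Then there are a round and a delivery round of size $N$ on $h$ links, each of which succeeds with probability at least $1-C_0\eta$ and lasts at most $(1+C_0\eta)AN/r(h)$ slots. Apart from the shorter rounds, they need only $B=1$.
\end{lemma}

\begin{proof}
We analyze the construction of Section~\ref{sec:construction}. By taking $c_0$ small, we may assume that $h$ and $N$ are as large as needed.

\textit{Step 1: Sizes.} Let $Z=(2/q)^k$. Then $4^k\le Z^2$ and $N\le Q\le Z$, and the choice of $\kappa$ gives
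\begin{equation}\label{eq:Z}
Z^{10+4\alpha}\le h^{\min(\alpha,1)/4}.
\end{equation}
We have $n_j\ge Nq^{-j}$ and $n_{j+1}\le(1+2n_j^{-1/4})n_j/q$. The numbers $n_j^{-1/4}$ sum to at most $CN^{-1/4}$, so
\begin{equation}\label{eq:budget}
Nq^{-j}\le n_j\le(1+CN^{-1/4})Nq^{-j}.
\end{equation}
In particular, every budget in the tree is at most $CZ^4$. By \eqref{eq:Z} and \eqref{eq:g}, every block satisfies
\begin{equation}\label{eq:block}
h^{3/4}\le\ell_x\le2^{-k}h,\qquad g(\ell_x)\le(1+C\delta)\,q^{d_x}g(h).
\end{equation}

\textit{Step 2: The stocking stage.} Fix a block $x$, let $K=n_{d_x}\ge Q$, and let $\epsilon\le1$. Each round in the block has size at most $N(h)\le2Q^{1/2}\le2Q^{-1/2}K$. When the block stops,
\[
(1+\epsilon)K\le\sum_jp_jN_j\le(1+\epsilon+2Q^{-1/2})K .
\]
Since $p_j\ge1/2$, the interval shrinks by at most $CZ^4$ links at each end. All the lengths used are therefore in $[\sqrt h,2^{-k}h]$ and are $A$-efficient. The $j$th round lasts at most $Ap_jN_jg(\ell_x)/\lambda$ slots. By \eqref{eq:budget} and \eqref{eq:block}, the factors $q^{-d_x}$ and $q^{d_x}$ cancel, and the duration $T_1$ of the stage satisfies
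\begin{equation}\label{eq:T1}
T_1\le(1+\epsilon+2Q^{-1/2})(1+CN^{-1/4})(1+C\delta)\,\frac{AN}{r(h)} .
\end{equation}

Let $s=AN\mu/r(h)$. By \eqref{eq:T1}, $\mu T_1\le C_*s$ for a constant $C_*$ that is valid for all $\epsilon\le1$. We choose
\[
\epsilon=Q^{-1/8}+4C_*s .
\]
This is at most $C\eta$, and hence at most $1$.

The rounds in a block have deterministic intervals and starting times, so their contributions to the stock are independent. Each contribution lies in $[0,2Q^{1/2}]$. Each output survives to the end of the stage with probability at least $1-\mu T_1$. The mean size of the stock is thus at least $(1-C_*s)(1+\epsilon)K\ge(1+\epsilon/2)K$. By \eqref{eq:chernoff}, the stock is smaller than $K$ with probability at most
\[
\exp\big(-\epsilon^2K/(24Q^{1/2})\big)\le\exp(-Q^{1/4}/24).
\]
There are fewer than $4^k=Q^{2/\alpha}$ blocks. So, except with probability $C/Q$, the stock of every block covers its budget.

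\textit{Step 3: Assembly is never blocked.} Consider a call at a gap, with ends $u$ and $v$. If the leaf to its left is a block, then $u$ is the right end of the entanglement last taken from that block. Otherwise $u$ is a fixed node of the layout or the left end of the current output. The same holds for $v$. The first and last gaps have at least $N$ links and $i<N$, so $u<v$. By Step 2, $v-u\le CZ^4$.

Three kinds of entanglements are stored when this call begins.
\begin{itemize}
\item \emph{Unused stock.} In a neighboring block, it lies strictly inside the entanglement last taken, because stock is used from the outside in. The other blocks do not meet $[u,v]$.
\item \emph{Results held by unfinished calls above the gap.} Each spans a run of leaves on one side of the gap, so it ends at or before $u$, or begins at or after $v$.
\item \emph{Earlier outputs.} Their qubits are in the buffers of links outside the interval of the current output.
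\end{itemize}
Hence the buffers of all links in $[u,v]$ are empty, and the plain schedule can run there. The remaining operations are swaps, which need no free qubits.

\textit{Step 4: The budgets are respected.} Give each internal vertex of $\mathcal T$ its own sequence of swap outcomes. Call a vertex at depth $j$ \emph{unlucky} if its first $n_{j+1}$ outcomes contain fewer than $n_j$ successes. By \eqref{eq:chernoff}, this has probability at most $\exp(-\sqrt{n_j}/4)$. So the probability that some vertex is unlucky is at most
\[
\sum_{j\ge0}2^j\exp\big(-\sqrt{Nq^{-j}}/4\big)\le C/N .
\]
Suppose that no vertex is unlucky. A vertex at depth $j$ that is called at most $n_j$ times then makes at most $n_{j+1}$ attempts, and each attempt calls each child once. By induction from the root, no budget is exceeded.

\textit{Step 5: Assembly is short.} First ignore decoherence and the deadline. The budgets allow at most $CZ^6$ calls at gaps, each on at most $CZ^4$ links. By \eqref{eq:plain} and \eqref{eq:Z}, the expected duration is at most
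\[
CZ^{10+4\alpha}/\lambda\le Ch^{\alpha/4}/\lambda .
\]
By Markov's inequality, the deadline is missed with probability at most $Ch^{-\alpha/4}$.

At most $CZ^6\le Ch^{\alpha/4}$ entanglements are stored at any time during assembly, and $\eta\le1$ implies $\mu\le r(h)\le\lambda h^{-\alpha}$. So the probability of any decoherence in the $T_2$ slots is at most $Ch^{\alpha/4}\mu T_2\le Ch^{-\alpha/4}$.

The failure probabilities in Steps 2, 4 and 5 add up to at most $C\eta$. Finally, $T_2\le2h^{-\alpha/2}AN/r(h)$, which together with \eqref{eq:T1} gives the bound on the duration.
\end{proof}

The loss in Lemma~\ref{lem:step} decreases as a power of the length, so the losses at the different levels are summable.

\begin{proposition}\label{prop:induction}
There is a constant $h_*$ such that the following holds for all $h_0\ge h_*$ and $A_0\ge1$. Call a length $\ell$ \emph{coherent} if $2A_0\mu Q(\ell)\le r(\ell)$, and suppose that every coherent length in $[\sqrt{h_0},h_0]$ is $A_0$-efficient. If $h>h_0$ and $2A_0\mu\le r(h)$, then every length in $[\sqrt h,2^{-k(h)}h]$ is $A$-efficient, where
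\[
A=(1+Ch_0^{-\gamma})A_0\le2A_0 .
\]
\end{proposition}

\begin{proof}
Let $A_i=(1+C'(2^{i-1}h_0)^{-\gamma})A_{i-1}$ for a suitable constant $C'$. If $h_*$ is large, then $A_i\le(1+Ch_0^{-\gamma})A_0\le2A_0$ for all $i$. We show by induction that every coherent length in $[\sqrt{h_0},2^ih_0]$ is $A_i$-efficient.

Let $\ell\in(2^{i-1}h_0,2^ih_0]$ be coherent. The ratio $Q/r$ is nondecreasing, so all shorter lengths are coherent, and those in $[\sqrt\ell,\ell/2]$ are $A_{i-1}$-efficient. Apply Lemma~\ref{lem:step} to $\ell$ with $N=N(\ell)$. Coherence gives
\[
\eta\le Q(\ell)^{-1/8}+\ell^{-\gamma}+2Q(\ell)^{-1/2}\le C\ell^{-\gamma}.
\]
With $p=1-C_0\eta$, the length $\ell$ is efficient with constant $A_{i-1}(1+C_0\eta)/(1-C_0\eta)\le A_i$. This completes the induction.

Now let $\ell\le2^{-k(h)}h$. By \eqref{eq:g}, $Q(\ell)g(\ell)\le Q(h)q^{k(h)}g(h)=g(h)$. So $2A_0\mu\le r(h)$ implies that $\ell$ is coherent.
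\end{proof}

\begin{theorem}\label{thm:main}
There are constants $c_1,C_1$ such that the following holds for $B=1$, all $h$, and all $\mu\le c_1r(h)$. There is a round of size one on $h$ links that lasts at most $C_1/r(h)$ slots and succeeds with probability at least $1/2$. Consequently,
\[
\frac{r(h)}{2C_1}\le\frac1{W(h,1,\mu)}\le R(h,1,\mu)\le R(h,\infty,0)\le r(h).
\]
\end{theorem}

\begin{proof}
\textit{Step 1: Bounded lengths.} Let $\ell\le L$ and $2N-1\le\ell$. Run the plain schedule on the $N$ nested intervals in turn, with a deadline of $T=\lceil4N\ell^{1+\alpha}/(q\lambda)\rceil$ slots, and fail at the first decoherence. By \eqref{eq:plain}, the failure probability is at most $1/4+\mu T\ell$. So there is a constant $C(L)\ge1$ such that, when $\mu\le\lambda/C(L)$, this round lasts at most $C(L)/\lambda$ slots and succeeds with probability at least $1/2$. Since $r(\ell)\le\lambda$, the hypothesis of Proposition~\ref{prop:induction} holds with $h_0=h_*$ and $A_0=2C(h_*)$.

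\textit{Step 2: Large lengths.} Let $\eta_0=\min(c_0,1/(2C_0))$. Fix a constant $N$ with $N^{-1/4}\le\eta_0/3$. Then fix $L\ge h_*$ with $Q(L)\ge N$ and $L^{-\gamma}\le\eta_0/3$. Finally, fix $c_1\le1/C(L)$ with $2A_0Nc_1\le\eta_0/3$. For $h>L$, Proposition~\ref{prop:induction} and Lemma~\ref{lem:step} give a round of size $N$ that lasts at most $3A_0N/r(h)$ slots and succeeds with probability at least $1/2$. We keep only its outermost output. For $h\le L$ we use Step 1.

Repeating the round until it succeeds bounds $W$. The last inequality is Lemma~\ref{lem:lp}(a).
\end{proof}

The layout, budgets, duration and guaranteed success probability can be tabulated for all lengths up to $h$, in increasing order, with polynomially many arithmetic operations. A slot contains at most $h$ swaps, and the recursion has depth polylogarithmic in $h$. So the computation per slot is also polynomial in $h$.

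\subsection{A Switch with Distant Users}

We now return to the switch of \cite{srikant}, with a set $V$ of users and a set $E$ of user pairs, but attach user $v$ to the switch by a line of $h_v$ links. An entanglement now corresponds to a path in this tree. A swap may join any two entanglements whose paths meet only at the swapping node, so a general policy may swap across the switch at any stage.

Requests for $e\in E$ arrive i.i.d.\ over slots, with mean $\nu_e$ and finite variance, and wait in a queue of length $R_e(t)$. A request is served by an entanglement between its two users. The queues are \emph{stable} if the time average of $\E\sum_eR_e(t)$ stays bounded. Let $\delta(v)$ be the set of pairs that contain $v$, and let
\[
\mathcal P=\Big\{\nu\ge0:\ \sum_{e\in\delta(v)}\nu_e\le r(h_v)\quad\forall v\Big\}.
\]

Each line repeats the round of Theorem~\ref{thm:main} until it succeeds. The line is then \emph{ready}, and it holds its entanglement until that is used or lost. Let $T_v\le C_1/r(h_v)$ be the duration of the round, let $T=24\max_vT_v$, and let $\theta=1/(32C_1)$, where we take $C_1\ge1$.

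The switch runs the scheduler of \cite{srikant}. Every $T$ slots, it maximizes $\sum_eR_ex_e$ over $x\in\theta\mathcal P$. The node sums of $x$ are below $2/3$, so $x$ lies in the matching polytope \cite{edmonds,srikant} and can be decomposed into matchings in polynomial time \cite{gls}. In each slot the switch draws a matching with marginals $x$ and swaps on each of its edges whose two lines are ready. The result is discarded if no request is waiting.

\begin{theorem}\label{thm:switch}
Every $\nu$ that can be stabilized, with any buffer size and any $\mu$, lies in $\mathcal P$. If $B=1$ and $\mu\le\min(c_1,\theta)\,r(h_v)$ for all $v$, then the above algorithm stabilizes every $\nu\in(q\theta/4)\mathcal P$.
\end{theorem}

\begin{proof}
\textit{Step 1: Outer bound.} Fix $v$ and repeat the proof of Lemma~\ref{lem:lp}(a), replacing the length of an entanglement by the number of links of line $v$ on its path. Each service of a pair in $\delta(v)$ accounts for $G(h_v)$. So these pairs are served at a total rate of at most $r(h_v)$.

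\textit{Step 2: Availability.} In any slot, line $v$ ceases to be ready with conditional probability at most $\theta r(h_v)+\mu\le2\theta r(h_v)$. It then needs at most $2T_v$ slots in expectation to become ready again. From an arbitrary state it needs at most $3T_v$. In a frame of $T$ slots, the expected number of slots in which it is not ready is therefore at most
\[
3T_v+4\theta r(h_v)T_vT\le T/4 .
\]
So both lines of $e$ are ready in at least $T/2$ slots in expectation. Each matching is drawn afresh, so the number $\hat S_e$ of successful swaps for $e$ in the frame has conditional mean at least $qx_eT/2$.

\textit{Step 3: Drift.} Let $\hat A_e$ be the number of requests arriving in the frame. The queue at the end of the frame is at most $(R_e-\hat S_e)^++\hat A_e$. Since $(4/q)\nu\in\theta\mathcal P$, we have $\sum_eR_ex_e\ge(4/q)\sum_eR_e\nu_e$. The drift of $\frac12\sum_eR_e^2$ over the frame is thus at most
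\[
T\sum_eR_e\big(\nu_e-qx_e/2\big)+K_T\le-T\sum_eR_e\nu_e+K_T ,
\]
where $K_T$ does not depend on the state. Summing over frames gives stability.
\end{proof}

\section{Throughput Performance as a Function of the Line Parameters}

We next study how the fraction $R/r$ depends on $B$ and $\mu$. We first show that it approaches one at a rate that does not depend on $h$. We then show that the condition on $\mu$ in Theorem~\ref{thm:main} has the right order, and find the throughput when it fails.

\subsection{Buffer Size}

With larger buffers, the recursion can be started from rounds that are nearly lossless.

\begin{lemma}\label{lem:batch}
Suppose that $\epsilon:=N^{-1/4}+N\mu/r(\ell^+)\le1/12$ and $B\ge4Ng(\ell^+)$. On $\ell$ links there is a delivery round of size $N$ and, if $2N-1\le\ell$, a round of size $N$. Each lasts at most $(1+7\epsilon)N/r(\ell^+)$ slots and fails with probability at most $C\ell e^{-c\sqrt N}$.
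\end{lemma}

\begin{proof}
Write $\bar g=g(\ell^+)$. Activate every link for $T=\lceil(1+6\epsilon)N\bar g/\lambda\rceil$ slots. Then $\lambda T\le2N\bar g$ and $\mu T\le2\epsilon$. With unlimited buffers, the expected number of entanglements surviving on a link would be at least $(1+6\epsilon)(1-2\epsilon)N\bar g\ge(1+3\epsilon)N\bar g$. By Chernoff bounds, except with probability $Ce^{-c\sqrt N}$, a given link has at most $B$ arrivals and at least $(1+\epsilon)N\bar g$ survivors.

In the next swap phase, make the $N$ outputs one after another, using an independent tree from Lemma~\ref{lem:lp}(b) for each. Let $U_i$ be the number of entanglements that output $i$ needs from a given link. The $U_i$ are independent, $\E U_i\le\bar g$, and $\Prob(U_i>y\bar g)\le e^{1-qy}$. Bernstein's inequality for subexponential variables gives
\[
\Prob\Big(\sum_iU_i>(1+\epsilon)N\bar g\Big)\le2e^{-c\epsilon^2N}\le2e^{-c\sqrt N}.
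\]
A union bound over the links completes the proof.
\end{proof}

\begin{theorem}\label{thm:buffer}
For all $h$, all finite $B$ and all $\mu$,
\[
R(h,B,\mu)\ge\Big(1-CB^{-c}-C\big(\mu/r(h)\big)^c\Big)\,r(h^+).
\]
\end{theorem}

\begin{proof}
Let $\sigma=\mu/r(h)$ and
\[
h_0=\Big\lfloor\min\big\{(q^2B/8)^{1/(1+\alpha)},\ \sigma^{-1/2}\big\}\Big\rfloor .
\]
We may assume that $h_0$ exceeds a large constant, since the bound is vacuous otherwise. It suffices to show that $R\ge(1-Ch_0^{-\gamma/2})r(h^+)$. Since $N(h_0)\le2h_0$, the choice of $h_0$ gives $4N(h_0)g(h_0^+)\le B$ and $N(h_0)\sigma\le2/h_0$.

If $h\le h_0$, we repeat the delivery round of Lemma~\ref{lem:batch} with $N=N(h_0)$. Both $\epsilon$ and the failure probability are at most $Ch_0^{-\gamma}$, and the claim follows.

Suppose now that $h>h_0$. For a length $\ell\in[\sqrt{h_0},h_0]$ with $\mu Q(\ell)\le r(\ell)$, apply Lemma~\ref{lem:batch} with $N=N(\ell)$. Both $\epsilon$ and the failure probability are at most $C\ell^{-\gamma}$, and $g(\ell^+)\le(1+C/\ell)g(\ell)$. Hence the hypothesis of Proposition~\ref{prop:induction} holds with $A_0=1+Ch_0^{-\gamma/2}\le2$. Also, $2A_0\mu\le r(h)$ because $\sigma\le h_0^{-2}$. We can therefore apply Lemma~\ref{lem:step} to $h$ with $N=N(h_0)$, $A\le1+Ch_0^{-\gamma/2}$ and $\eta\le Ch_0^{-\gamma}$. Repeating the resulting delivery round gives throughput at least $(1-Ch_0^{-\gamma/2})r(h)$.
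\end{proof}

\subsection{Decoherence}

Let $\ell_*=(\lambda/\mu)^{1/\alpha}$, with $\ell_*=\infty$ when $\mu=0$. Up to a constant factor, this is the length at which the LP throughput equals the decoherence rate.

\begin{theorem}\label{thm:decoh}
For all $h$, all $1\le B\le\infty$ and all $\mu\le\lambda$,
\[
c\,\lambda h^{-\alpha}e^{-Ch/\ell_*}\le\frac1{W(h,B,\mu)}\le R(h,B,\mu)\le C\,\lambda h^{-\alpha}e^{-ch/\ell_*}.
\]
\end{theorem}

\begin{proof}
The case $\mu=0$ follows from Theorem~\ref{thm:main}, so let $\mu>0$.

\textit{Step 1: Lower bound.} Theorem~\ref{thm:main} applies to all lengths up to $c'\ell_*$, where $c'=(qc_1)^{1/\alpha}$. A single link that is active whenever it is empty holds an entanglement after $T=\lceil1/\lambda\rceil$ slots with probability
\[
\lambda\sum_{i<T}\big((1-\lambda)(1-\mu)\big)^i\ge(1-e^{-2})/2>2/5 .
\]
Cut the line into $m\le1+Ch/\ell_*$ pieces, each of length at most $\max(1,c'\ell_*)$. Run these schedules on the pieces so that they end in the same slot, and then perform all $m-1$ remaining swaps. A trial takes at most $Ch^\alpha/\lambda$ slots and succeeds with probability at least $(2q/5)^m$. This proves the first inequality.

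\textit{Step 2: Sections and completions.} For the upper bound, fix any policy. Let $\ell=\lceil K_0\ell_*\rceil$, where $K_0\ge2$ is a large constant, and let $m=\lfloor h/\ell\rfloor$. If $m=0$, then $h/\ell_*\le2K_0$ and Lemma~\ref{lem:lp}(a) suffices. Otherwise consider the \emph{sections} $J_j=[(j-1)\ell,j\ell]$, for $j=1,\dots,m$.

An entanglement \emph{covers} $J_j$ if its interval contains $J_j$. It is \emph{partial} for $J_j$ if it contains some but not all of the links of $J_j$. In that case it has an end in the interior of $J_j$. A \emph{completion} of $J_j$ is a successful swap at an interior node of $J_j$ whose output covers $J_j$. Every entanglement that covers $J_j$ descends from exactly one completion of $J_j$.

\textit{Step 3: Separating the sources of decoherence.} Define $\mu'\ge\mu/3$ by $(1-\mu')^3=1-\mu$. In each slot, let each entanglement face three independent coins, each of which destroys it with probability $\mu'$. One coin belongs to its left end, one to its right end, and one is shared. If the entanglement is partial for $J_j$, designate a coin at an end interior to $J_j$ as its \emph{$j$-coin}. No coin is designated for two sections.

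We generate the shared coins as follows. Each completion receives an independent label $X$ with $\Prob(X\ge n)=(1-\mu')^n$, which is hidden from the policy. If an entanglement covers at least one section, its shared coin is \emph{charged} to the completion of the leftmost section that it covers. A completion survives its first $X$ charges, and the next charge destroys the entanglement. All other shared coins are fresh. The geometric distribution is memoryless, so this does not change the law of the system.

Consider a delivery in slot $t_0$, and let $t_j$ and $X_j$ be the slot and the label of its completion of $J_j$. Then
\begin{equation}\label{eq:labels}
X_j\ge(t_{j-1}-t_j)^+,\qquad j=1,\dots,m .
\end{equation}
Indeed, the completion of $J_1$ is charged in every slot from $t_1$ to $t_0-1$. For $j\ge2$, in the slots from $t_j$ to $t_{j-1}-1$, the entanglement descending from the completion of $J_j$ does not cover $J_{j-1}$. So $J_j$ is the leftmost section that it covers.

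Divide time into windows of $w=\lceil1/\mu'\rceil\le4/\mu$ slots. Fix window indices $y_0,\dots,y_m$, and put $d_j=(y_{j-1}-y_j-1)^+$. Let $M_j$ be the number of completions of $J_j$ in window $y_j$ whose label is at least $wd_j$. By \eqref{eq:labels}, the number of deliveries with $t_j$ in window $y_j$ for every $j$ is at most $\prod_jM_j$.

\textit{Step 4: A product supermartingale.} We claim that
\begin{equation}\label{eq:product}
\E\prod_{j=1}^mM_j\le\prod_{j=1}^m\rho\,e^{-d_j},\qquad\rho=8K_0^{-\alpha}.
\end{equation}
Let $\tau_j$ be the first slot of window $y_j$. Define $\omega_j(t)=(1-\mu')^{(\tau_j-t)^+}$ for $t<\tau_j+w$, and $\omega_j(t)=0$ afterwards. Then $(1-\mu')\omega_j(t+1)\le\omega_j(t)$. Let $\pi_j=(1-\mu')^{wd_j}\le e^{-d_j}$.

Reveal the random outcomes one at a time, revealing each label together with its completion. Let $\Phi_j$ be the sum of the following three terms.
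\begin{itemize}
\item $G(\ell)/\pi_j$ times the number of completions counted in $M_j$ so far.
\item The sum of $\omega\,G(x)$ over the stored entanglements that are partial for $J_j$, where $x$ is the number of links of $J_j$ that the entanglement contains. In slot $t$, the weight $\omega$ is $\omega_j(t)$ until the $j$-coin of the entanglement is tossed, and $\omega_j(t+1)$ afterwards. Arrivals in slot $t$ have weight $\omega_j(t+1)$.
\item $\lambda\omega_j(t+1)$ for each link of $J_j$ and each slot $t$ whose arrival outcome on that link is still to come.
\end{itemize}
Initially, $\Phi_j\le\lambda\ell(w+1/\mu')\le2\lambda\ell w$.

Only three kinds of step can increase $\Phi_j$: an arrival on a link of $J_j$, the toss of a $j$-coin, and a swap at an interior node of $J_j$. None increases it in conditional expectation. An arrival is paid for by the third term. A $j$-coin is covered by the inequality for $\omega_j$. For a swap we use \eqref{eq:swap}, noting that a completion adds $G(\ell)$ in expectation over its label if it falls in window $y_j$, where $\omega_j=1$, and adds nothing otherwise.

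Each step is of one of these kinds for at most one $j$, and the other $\Phi_{j'}$ then do not increase on any outcome. Hence $\prod_j\Phi_j$ is a nonnegative supermartingale. After the last window, $\Phi_j\ge M_jG(\ell)/\pi_j$. This proves \eqref{eq:product}, because
\[
2\lambda\ell w/G(\ell)\le8\lambda/(\mu\ell^\alpha)\le\rho .
\]

\textit{Step 5: Summing over windows.} Every delivery has $y_m\le y_0$. For such indices,
\[
\sum_j|y_j-y_{j-1}|\le2\sum_j(y_{j-1}-y_j)^+\le2\sum_j(d_j+1).
\]
By \eqref{eq:product}, the expected number of deliveries in window $y_0$ is at most
\[
(e\rho)^m\Big(\sum_{y\in\mathbb Z}e^{-|y|/2}\Big)^m\le(5e\rho)^m .
\]
Choose $K_0$ so that $5e\rho\le1/e$. Then $R\le e^{-m}/w\le\mu e^{-m}$. Finally, $m\ge h/(4K_0\ell_*)$ and $\mu=\lambda h^{-\alpha}(h/\ell_*)^\alpha$. The factor $(h/\ell_*)^\alpha$ is absorbed by halving the constant in the exponent.
\end{proof}

Thus, for $\mu\le\lambda$, a constant fraction of the LP throughput is achievable exactly when $h=O(\ell_*)$. In that range, two qubits per node are within a constant factor of any amount of memory. Beyond it, no amount of memory prevents exponential decay.

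\section{Conclusion}

We studied how much of the LP throughput of a line of identical links survives finite memory and decoherence when swaps can fail. The loss that nested doubling suffers at each level turns out to be a property of that schedule. Two qubits per node achieve the order of the unlimited-memory throughput up to the length $\ell_*$, and beyond that length every policy suffers exponential decay. The same construction extends LP-based scheduling to a switch with distant users. Our results do not cover lines with unequal links, general network topologies, signaling delays, or fidelity constraints. It would also be useful to find the shortest line on which nested storage improves on the known schedules.

\end{document}
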